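\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\Res}{Res}

\title{A Short Proof of the Exact Partial Busy Period Distribution for the M/M/$c$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zuk and Kirszenblat wrote the density of the partial busy period of the M/M/$c$ queue as a mixture of exponentials, and evaluated its continuous part as a finite sum of Bessel and Marcum Q-functions indexed by the roots of a polynomial. A short, self-contained proof of both representations is given for two or more servers and any positive traffic intensity. One induction identifies the density with the constant term of a rational function multiplied by the Bessel generating function. Partial fractions then give the Q-functions, and widening a circle of integration gives the mixture. No transform is inverted and no spectral theorem is used. Repeated roots are also covered, in which case derivatives of Q-functions enter the sum.
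\end{abstract}

\section{Introduction}

A busy period (BP) of a queue with several servers can be defined in two ways. A full BP lasts as long as no server is idle. A partial BP starts with an arrival to the empty system and lasts until the system is next empty. This paper concerns the partial BP of the M/M/$c$ queue with $c=N$ servers, and in particular its probability density function (PDF) and survival function (SF).

The exact distribution for general $N$ was obtained by Zuk and Kirszenblat~\cite{ZK} for traffic intensities up to unity. Their main result has two parts. First, the PDF is a mixture of exponentials. It consists of at most $N-1$ discrete terms (the pole contribution) and an integral (the cut contribution) governed by a `cut polynomial' of degree $2N-3$. Second, when the roots of this polynomial are simple, the cut contribution is a finite sum of Bessel and Marcum Q-functions. We prove both parts, as Theorems~\ref{thm:Q} and~\ref{thm:mix}, for all $N\ge2$ and all positive traffic intensities. We also supply the derivative terms that repeated roots require. The asymptotic and numerical studies in~\cite{ZK} are not revisited.

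For two servers, Karlin and McGregor~\cite{KM58} found the mixture and Arora~\cite{Arora} found a Bessel series. Artalejo and L\'opez-Herrero~\cite{AL} reduced the Laplace transform for general $N$ to a finite linear system. Transforms of the transient queue length were derived by Saaty~\cite{Saaty} and by Knessl and van Leeuwaarden~\cite{KL}. The use of Q-functions for queues goes back to Abate and Whitt~\cite{AW}.

The work closest to ours in method concerns Jacobi matrices with eventually constant entries. Their spectral measures are described by Geronimo and Case~\cite{GC} and by Damanik and Simon~\cite{DS}. Geronimo and Iliev~\cite[Theorem~2.1]{GI}, who trace the result to Geronimus, give a proof by residues. We borrow three devices from this literature: the variable $z+1/z$, the Jost polynomial (our $f_0$), and an identity of Christoffel--Darboux type. All that we need of them is proved below. Our contribution is a shorter route from these devices to the BP distribution.

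\section{Motivation}

We know of two earlier routes to the result. In~\cite{ZK}, the transform equations are solved by diagonalizing a matrix. A Bromwich contour is then wrapped around a branch cut, with the location of the poles taken from~\cite{KM58}. Determinant identities produce the cut polynomial, and a second contour integration produces the Q-functions. Alternatively, one can combine the Karlin--McGregor representation theorem~\cite{KM57} with~\cite[Theorem~2.1]{GI}. This involves constructing orthogonal polynomials, using the interlacing of their zeros, and verifying their orthonormality against a candidate measure. It yields the mixture, and the second contour integration remains to be done.

Both routes separate poles from cut before any Q-function appears. That separation is unnecessary, because the \emph{whole} PDF has an expansion in Q-functions that can be read off without knowing where the roots lie. The mixture is then a second reading of the same formula. The only tools required are the exponential series of a bounded generator, the residue theorem, and the series that define the special functions.

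Section~\ref{sec:ct} derives the basic formula. Section~\ref{sec:alg} converts it into Q-functions, and Section~\ref{sec:mix} converts it into the mixture. Small values of $N$ are discussed in Section~\ref{sec:cases}, and Section~\ref{sec:concl} concludes. The Appendix, which the proofs do not use, matches our formulas with those of~\cite{ZK}.

\section{Constant-Term Method}\label{sec:ct}

Let $N\ge2$, and choose the time unit so that each server works at rate $1/N$. The arrival rate then equals the traffic intensity $r>0$, and with $n$ customers present the departure rate is $\mu_n\equiv\min(n,N)/N$. With the empty state made absorbing, the number of customers has the generator
\[
(Av)_0=0,\qquad (Av)_n=\mu_nv_{n-1}-(r+\mu_n)v_n+rv_{n+1}\quad(n\ge1).
\]
The BP is the absorption time $T$ from state $1$. Let $e_n$ denote the indicator sequence of state $n$. The rates are bounded, so $\Pr(T\le t)=(e^{tA}e_0)_1$. Since $Ae_0=\mu_1e_1$, the PDF is
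\begin{equation}\label{eq:series}
P(t)=\mu_1\sum_{j=0}^\infty\frac{t^j}{j!}\,(A^je_1)_1 .
\end{equation}
Its integral is $\Pr(T<\infty)$. This equals $1$ when $r\le1$, the queue then being recurrent.

\subsection{Recurrence Relations}

Define real polynomials by $f_n(z)\equiv1$ for $n\ge N-1$ and, for $n=N-1,\dots,1$,
\begin{equation}\label{eq:rec}
f_{n-1}(z)=\Bigl(1-\frac{1-\mu_n}{\sqrt r}\,z+z^2\Bigr)f_n(z)-\mu_{n+1}z^2f_{n+1}(z).
\end{equation}
This relation also holds, trivially, for $n\ge N$. Every $f_n(0)$ equals $1$. The first step gives $f_{N-2}=1-z/(N\sqrt r)$, and each later step adds two to the degree and keeps the leading coefficient. Hence
\begin{equation}\label{eq:roots}
f_0(z)=\prod_{k=1}^{2N-3}(1-\beta_kz),\qquad \prod_{k=1}^{2N-3}\beta_k=\frac1{N\sqrt r}.
\end{equation}
We call the $\beta_k$ the \emph{roots}; they are the reciprocals of the zeros of $f_0$. Now set
\[
s(z)\equiv\sqrt r\Bigl(z+\frac1z\Bigr)-1-r,\qquad
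\phi_n(z)\equiv\mu_1\cdots\mu_n\Bigl(\frac z{\sqrt r}\Bigr)^{n}\frac{f_n(z)}{f_0(z)} .
\]
Then $\phi_0=1$. Multiplying \eqref{eq:rec} by $\mu_1\cdots\mu_n(z/\sqrt r)^{n-1}/f_0$ turns it into
\begin{equation}\label{eq:eig}
(A\phi)_n=s\,\phi_n\qquad(n\ge1).
\end{equation}

\subsection{The Density}

For $j,n\ge0$, consider the numbers
\[
v^{(j)}_n\equiv-\Res_{z=0}\;s(z)^j\,s'(z)\,\phi_n(z).
\]
We have $v_0^{(j)}=0$, because $s^js'$ is the derivative of a Laurent polynomial. Together with \eqref{eq:eig}, this gives $v^{(j+1)}=Av^{(j)}$. Also $v^{(0)}=\mu_1e_1$, because
\[
-s'(z)=\sqrt r\,(z^{-2}-1),\qquad \phi_1=\mu_1z/\sqrt r+O(z^2),\qquad \phi_n=O(z^2)\quad(n\ge2).
\]
By induction, $v^{(j)}=\mu_1A^je_1$. We insert this into \eqref{eq:series} and write
\[
h(z)\equiv-z\,s'(z)\phi_1(z)=\mu_1(1-z^2)\frac{f_1(z)}{f_0(z)} .
\]
The exponential series converges uniformly on a small circle $|z|=\epsilon$, so
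\begin{equation}\label{eq:main}
P(t)=\frac1{2\pi i}\oint_{|z|=\epsilon}e^{s(z)t}\,h(z)\,\frac{dz}z .
\end{equation}
Both representations will be obtained from this formula.

\section{Algebraic Approach}\label{sec:alg}

\subsection{Marcum Q-Functions}

Let $q_n(t)\equiv e^{-(1+r)t}I_n(2\sqrt r\,t)$, where $I_n$ is the modified Bessel function, and let
\[
S(u,t)\equiv\sum_{n=1}^\infty u^nq_n(t),
\]
which is entire in $u$. The Bessel generating function reads
\begin{equation}\label{eq:gen}
e^{s(z)t}=S(z,t)+q_0(t)+S(1/z,t).
\end{equation}
The complementary Marcum function $\bar Q=1-Q$ is given, for complex arguments, by the series $\bar Q(a,b)=e^{-(a^2+b^2)/2}\sum_{n\ge1}(b/a)^nI_n(ab)$, which depends only on $a^2$ and $b^2$. Thus, for $u\neq0$,
\begin{equation}\label{eq:SQ}
S(u,t)=e^{s(u)t}\,\bar Q(a,ua),\qquad a^2=2\sqrt r\,t/u .
\end{equation}

By \eqref{eq:main} and \eqref{eq:gen}, $P(t)=\sum_{n\ge0}h_nq_n(t)$, where the $h_n$ are the Taylor coefficients of $h$ and $h_0=\mu_1$. We expand in partial fractions, in a form that allows repeated roots. Cauchy's formula with $u=1/z$ shows that $h_n$ is the sum of the residues of $u^{n-1}h(1/u)$ at the roots and at the origin. From the leading terms of $f_0$ and $f_1$, as $u\to0$,
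\begin{equation}\label{eq:inf}
h(1/u)=-\mu_1+O(u)\quad(N\ge3),\qquad h(1/u)=\sqrt r/u+O(1)\quad(N=2).
\end{equation}
For $n\ge1$, the origin therefore contributes only when $N=2$ and $n=1$. Multiplying by $q_n(t)$ and summing over $n$, we obtain
\begin{equation}\label{eq:res}
P(t)=\mu_1q_0(t)+\delta_{N2}\sqrt r\,q_1(t)+\sum_\beta\Res_{u=\beta}\frac{h(1/u)}u\,S(u,t),
\end{equation}
where $\beta$ runs over the distinct roots and $\delta$ is the Kronecker delta. At a simple root $\beta_k$ the residue is $w_kS(\beta_k,t)$, with
\begin{equation}\label{eq:w}
w_k\equiv\mu_1(1-\beta_k^{-2})\frac{f_1(1/\beta_k)}{p_k(1/\beta_k)},\qquad
p_k(y)\equiv\prod_{\ell\ne k}(1-\beta_\ell y).
\end{equation}
In view of \eqref{eq:SQ}, this is already an explicit expansion in Q-functions. It remains to express the weights through the cut polynomial.

\subsection{Cut Polynomial}

Put $s_k\equiv s(\beta_k)$ and define the cut polynomial by $C(s)\equiv\prod_{k=1}^{2N-3}(s-s_k)$. It is real because $f_0$ is real. Since
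\begin{equation}\label{eq:factor}
s(z)-s_k=-\frac{\sqrt r}{\beta_k}(1-\beta_kz)(1-\beta_k/z),
\end{equation}
equation \eqref{eq:roots} gives
\begin{equation}\label{eq:C}
C(s(z))=-Nr^{N-1}f_0(z)f_0(1/z).
\end{equation}
The coefficients of $C$ are thus determined by the recurrence \eqref{eq:rec}.

We need one identity. Introduce the polynomials
\[
U_n(y,z)\equiv\frac{zf_n(z)f_{n-1}(y)-yf_n(y)f_{n-1}(z)}{z-y}.
\]
Substituting \eqref{eq:rec} for both occurrences of $f_{n-1}$ yields
\begin{equation}\label{eq:U}
U_n(y,z)=(1-yz)f_n(y)f_n(z)+\mu_{n+1}\,yz\,U_{n+1}(y,z),\qquad U_N=1 .
\end{equation}
In particular,
\begin{equation}\label{eq:K}
U_1(1/z,z)=K\equiv\mu_2\cdots\mu_N=N!/N^{N-1}.
\end{equation}
For any root, simple or not, $f_0(1/\beta_k)=0$, so the definition of $U_1$ gives
\begin{equation}\label{eq:Uroot}
U_1(y,1/\beta_k)=f_1(1/\beta_k)\,p_k(y).
\end{equation}
Taking $y=\beta_k$, we find that $f_1(1/\beta_k)\,p_k(\beta_k)=K$. Hence $\beta_k\beta_\ell\ne1$ for $\ell\ne k$, and by \eqref{eq:factor} $s_k$ is a simple zero of $C$ exactly when $\beta_k$ is a simple root. Equations \eqref{eq:factor} and \eqref{eq:roots} also give
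\[
C'(s_k)=Nr^{N-3/2}\beta_k\,p_k(\beta_k)\,p_k(1/\beta_k).
\]
Eliminating $f_1$ and $p_k$ from \eqref{eq:w} completes the proof of the first result.

\begin{theorem}\label{thm:Q}
Let $N\ge2$ and $r>0$. The PDF of the partial BP is given by \eqref{eq:res}. A simple root $\beta_k$ has the weight
\begin{equation}\label{eq:wC}
w_k=Kr^{N-3/2}\,\frac{\beta_k-1/\beta_k}{C'(s_k)} .
\end{equation}
If all zeros of $C$ are simple then, with $a_k^2=2\sqrt r\,t/\beta_k$,
\begin{equation}\label{eq:Q}
P(t)=\mu_1q_0(t)+\delta_{N2}\sqrt r\,q_1(t)+\sum_{k=1}^{2N-3}w_k\,e^{s_kt}\,\bar Q(a_k,\beta_ka_k).
\end{equation}
A root $\beta$ of multiplicity $m$ contributes instead a linear combination, with coefficients independent of $t$, of the $u$-derivatives of \eqref{eq:SQ} of orders $0,\dots,m-1$ at $u=\beta$.
\end{theorem}

\section{Exponential Mixture}\label{sec:mix}

We now widen the circle in \eqref{eq:main} to $|z|=1$. The poles that it can meet come from the roots with $|\beta_k|\ge1$.

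\subsection{Location of the Roots}

For $0<|z|\le1$, downward induction in \eqref{eq:U} shows that $U_1(\bar z,z)>0$. If $|\beta_k|\ge1$, then \eqref{eq:Uroot} gives
\begin{equation}\label{eq:pos}
f_1(1/\beta_k)\,p_k(1/\bar\beta_k)>0 .
\end{equation}
So $\bar\beta_k$ differs from every $\beta_\ell$ with $\ell\ne k$. But $\bar\beta_k$ is a root, since $f_0$ is real. Therefore $\beta_k$ is real and simple.

No root is negative. Indeed, \eqref{eq:rec} can be written as
\[
f_{n-1}-f_n=-\frac{1-\mu_n}{\sqrt r}\,zf_n+z^2(f_n-\mu_{n+1}f_{n+1}),
\]
and for $z\le0$ downward induction gives $f_{n-1}\ge f_n\ge1$.

It follows that the poles of $h$ in the open unit disc are the points $1/\beta_k$ with $\beta_k>1$. They are simple, and $w_k>0$ by \eqref{eq:w} and \eqref{eq:pos}. On the unit circle, $f_0$ has at most a simple zero at $z=1$. The factor $1-z^2$ cancels it, so $h$ is regular there.

\subsection{Pole and Cut Contributions}

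The integrand of \eqref{eq:main} has residue $-w_ke^{s_kt}$ at such a pole. Hence
\begin{equation}\label{eq:split}
P(t)=\sum_{\beta_k>1}w_ke^{s_kt}+P_{\rm cut}(t),
\end{equation}
where $P_{\rm cut}$ is the same integral taken over the unit circle. There we pair $z=e^{i\theta}$ with $1/z$. By \eqref{eq:K} and \eqref{eq:C},
\[
h(z)+h(1/z)=-\mu_1\frac{(z-1/z)^2\,U_1(1/z,z)}{f_0(z)f_0(1/z)}
=\frac{4Kr^{N-1}\sin^2\theta}{|C(s(z))|}\qquad(0<\theta<\pi).
\]
Set $x=-s(z)=1+r-2\sqrt r\cos\theta$ and $x_\pm\equiv(1\pm\sqrt r)^2$. Then $4r\sin^2\theta\,d\theta=\sqrt{(x-x_-)(x_+-x)}\,dx$, and
\begin{equation}\label{eq:cut}
P_{\rm cut}(t)=\frac{Kr^{N-2}}{2\pi}\int_{x_-}^{x_+}e^{-xt}\,\frac{\sqrt{(x-x_-)(x_+-x)}}{|C(-x)|}\,dx .
\end{equation}

Every term in \eqref{eq:split} is positive and $P$ is integrable, so each exponent $s_k$ in the sum is negative. Also $s_k>s(1)=-x_-$. By \eqref{eq:wC}, $C'(s_k)>0$ at each of these exponents, so $C$ has a further zero between any two consecutive ones. If there are $m$ of them, then $2m-1\le2N-3$.

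Finally, subtracting the pole terms from \eqref{eq:res} expresses $P_{\rm cut}$ in Q-functions. By \eqref{eq:gen}, the subtraction just replaces $S(\beta_k,t)$ with $-q_0(t)-S(1/\beta_k,t)$ for each $\beta_k>1$. When $N\ge3$ and the roots are simple, the residue formula for $h_0$ and \eqref{eq:inf} give $\mu_1=\sum_kw_k-\mu_1$. The term $\mu_1q_0$ can then be absorbed into the sum as $\frac12\sum_kw_kq_0$. We have proved the second result.

\begin{theorem}\label{thm:mix}
Let $N\ge2$ and $r>0$.
\begin{enumerate}
\item[(i)] The PDF of the partial BP is the exponential mixture \eqref{eq:split}--\eqref{eq:cut}. For $r\le1$, the SF is obtained by dividing each exponential by its rate, $-s_k$ or $x$.
\item[(ii)] There are at most $N-1$ pole terms. Each comes from a simple root, has positive weight \eqref{eq:wC}, and satisfies $-x_-<s_k<0$. In particular, there are none when $r=1$.
\item[(iii)] $P_{\rm cut}$ is given by the right-hand side of \eqref{eq:res}, with the term $w_kS(\beta_k,t)$ replaced by $-w_k[q_0(t)+S(1/\beta_k,t)]$ for each $\beta_k>1$. If $N\ge3$ and all zeros of $C$ are simple, then
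\begin{equation}\label{eq:cutQ}
P_{\rm cut}(t)=Kr^{N-3/2}\sum_{k=1}^{2N-3}\frac{\hat\beta_k-1/\hat\beta_k}{C'(s_k)}
\Bigl[\tfrac12q_0(t)+e^{s_kt}\,\bar Q(\hat a_k,\hat\beta_k\hat a_k)\Bigr],
\end{equation}
where $\hat\beta_k$ is the solution of $s(z)=s_k$ with $|z|\le1$, and $\hat a_k^2=2\sqrt r\,t/\hat\beta_k$.
\end{enumerate}
\end{theorem}

\section{Special Cases}\label{sec:cases}

For $N=1$, the derivation of \eqref{eq:main} remains valid with $f_0=f_1=1$. Then $h=1-z^2$, and we recover the classical density $P=q_0-q_2$.

For $N=2$, the only root is $\beta_1=1/(2\sqrt r)$. We have $s_1=r-\frac12$ and $w_1=\frac12-2r$, so for every $r>0$,
\[
P(t)=\tfrac12q_0(t)+\sqrt r\,q_1(t)+\bigl(\tfrac12-2r\bigr)e^{(r-1/2)t}\,\bar Q\bigl(2\sqrt{rt},\sqrt t\bigr).
\]
A pole term is present exactly when $r<\frac14$, but this formula does not change at that threshold.

For $N=3$, in terms of $\sigma\equiv s+r+\frac13$,
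\[
f_0(z)=1-\frac z{\sqrt r}+\Bigl(\frac13+\frac2{9r}\Bigr)z^2-\frac{z^3}{3\sqrt r},\qquad
C=\sigma^3+\bigl(\tfrac13-r\bigr)\sigma^2-\tfrac43r^2 .
\]
The cubic $C$ has a double zero when $(1-3r)^3=243r^2$, and this equation has a solution in $(0,\frac13)$. Repeated roots therefore do occur for stable queues.

\section{Conclusions}\label{sec:concl}

Both exact forms of the partial BP distribution follow from the single formula \eqref{eq:main}, which is checked directly against the powers of the generator. Partial fractions give the Q-functions, together with their derivatives at repeated roots, and need no information on the position of the roots. The identity \eqref{eq:U} supplies the rest. Its case $y=1/z$ gives the weights and the cut density, and its case $y=\bar z$ shows that the poles are real and simple with positive weights.

\appendix
\section*{Appendix: Spectral Notation}

We check that our quantities coincide with those defined spectrally in~\cite{ZK}. Let $M$ be the block of $A$ on the states $1,\dots,N-1$, with eigenvalues $\xi_j$ and characteristic polynomial $\Pi(s)$. Let $\tilde M$ be its symmetrization, with off-diagonal entries $\sqrt{r\mu_n}$ for $2\le n\le N-1$. Let $G_{12}$ and $G_{22}$ be the entries $(1,N-1)$ and $(N-1,N-1)$ of $(s\mathbb I-\tilde M)^{-1}$, and put $H_{ij}\equiv\Pi G_{ij}$. With $s=s(z)$ and $|z|\le1$, put $\psi_\pm\equiv z^{\mp1}/\sqrt r$.

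By Cramer's rule, $H_{12}^2=Kr^{N-2}$, and $H_{22}$ is the cofactor of the last diagonal entry of $s\mathbb I-M$. Subtract $r\psi_-$ from that entry and multiply the matrix by $z/\sqrt r$. The trailing principal minors of the result start with $f_{N-1},f_{N-2}$ and obey \eqref{eq:rec}. Hence
\begin{equation}\label{eq:det}
(\sqrt r/z)^{N-1}f_0(z)=\Pi-r\psi_-H_{22}=r\psi_-\Pi\,(\psi_+-G_{22}).
\end{equation}
Multiplying this by its image under $z\mapsto1/z$ and using \eqref{eq:C}, we get
\begin{equation}\label{eq:dict}
-C/N=\Pi^2-(s+1+r)\Pi H_{22}+rH_{22}^2=r\Pi^2(\psi_+-G_{22})(\psi_--G_{22}).
\end{equation}
The cut function $R_{\rm cut}$ of~\cite{ZK} is $H_{12}^2$ divided by the middle expression. Thus $\mu_1R_{\rm cut}=-Kr^{N-2}/C$. It follows that \eqref{eq:cut} is their cut integral, and that $C(s)$ is their monic polynomial $C_N(s+r+\mu_1)$.

As consecutive leading minors of an irreducible tridiagonal matrix, $\Pi$ and $H_{22}$ have no common zero. By \eqref{eq:det}, our pole exponents are therefore the solutions $s>-x_-$ of $\psi_+=G_{22}$, as in~\cite{ZK}. Differentiating \eqref{eq:dict} at such a point turns \eqref{eq:wC} into their residue $\mu_1G_{12}^2/(\psi_+'-G_{22}')$, where primes denote $d/ds$. For $s>-x_-$, the function $\psi_+-G_{22}$ increases on each interval free of eigenvalues. It runs from $-\infty$ to $+\infty$ on each maximal such interval that starts at an eigenvalue. This gives their count of the poles: one for each $\xi_j>-x_-$, and one more if $G_{22}-\psi_+$ has a positive (possibly infinite) limit as $s\downarrow-x_-$.

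Lastly, the coefficients of the Q-function formula in~\cite{ZK} are
\[
\gamma_k\equiv\frac{\hat\beta_k^{2N-5}(1-\hat\beta_k^2)}{\prod_{\ell\ne k}(\hat\beta_k-\hat\beta_\ell)(\hat\beta_k-1/\hat\beta_\ell)}
=-r^{N-2}\,\frac{\hat\beta_k-1/\hat\beta_k}{C'(s_k)} .
\]
So \eqref{eq:cutQ} is their formula for $N\ge3$, apart from an overall sign that is misprinted there. As printed, it would give $P(0)=-\mu_1$ in the absence of poles.

\end{document}
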